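\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cf}{c_{\tilde f}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Asynchronous Parallel Algorithms for Nonconvex Optimization:\\
A Short Proof of the Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the $O(1/\epsilon)$ complexity theorem of Cannelli, Facchinei, Kungurtsev and Scutari for AsyFLEXA, an asynchronous successive convex approximation method for problems with nonconvex objective and constraints. The proof evaluates each subproblem at one test point and sums the resulting inequalities. It needs no Lyapunov function, no inductive growth lemma, and no estimate of the stationarity measure in terms of the steps. It also uses fewer assumptions, allows larger stepsizes, and yields a constant that cannot be lowered by more than a factor of two. The constant printed in the original theorem lacks a plus sign that its derivation requires. We recover the corrected statement in full, and show by an example that the correction is necessary.
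\end{abstract}

\section{Introduction}

Asynchronous methods keep all the cores of a machine busy by letting them work with outdated information. The price is paid in the analysis, since a single update may increase the objective and the delays may depend on the block being updated. Cannelli, Facchinei, Kungurtsev and Scutari \cite{PartII} established a complexity bound for one such method, AsyFLEXA, in a model that allows this dependence as well as general surrogate functions and nonconvex constraints. Our purpose is to prove their theorem by a short and direct argument.

The problem is
\begin{equation}\label{problem}
\min_{x=(x_1,\dots,x_N)\in\K}\; F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),
\qquad \K\triangleq\K_1\times\dots\times\K_N,
\end{equation}
where $\K_i\triangleq\{x_i\in\X_i:\ c_j(x_i)\le 0,\ j\in J_i\}$ and the index sets $J_i$ are finite. Neither $f$ nor the functions $c_j$ need be convex. We write $\X\triangleq\X_1\times\dots\times\X_N$, we let $\nabla_i f$ be the gradient with respect to $x_i$, and all norms are Euclidean. Our assumptions keep the labels of \cite{PartII}, but we list only the parts that we use.

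\medskip\noindent\textbf{Assumption A (On the problem).}
\begin{description}
\item[(A1)] The sets $\X_i\subseteq\mathbb{R}^{n_i}$ are closed, convex and nonempty;
\item[(A2)] $f$ is continuously differentiable in a neighborhood of $\X$;
\item[(A3)] $\|\nabla_i f(x)-\nabla_i f(y)\|\le L_f\|x-y\|$ for all $i$ and all $x,y\in\X$;
\item[(A4)] $g_i$ is convex and continuous on $\X_i$ for all $i$;
\item[(A5)] The feasible set $\K$ is compact.
\end{description}
We state A3 on all of $\X$, which is how it is used in \cite{PartII} and how it is worded in the journal version \cite{Journal}.

The proof in \cite{PartII} has three parts. An induction adapted from \cite{LiuWright} shows that an auxiliary vector of worst-case delayed steps cannot shrink too fast. Two variational inequalities then bound the stationarity measure by this vector. Finally, a descent estimate bounds the vector by the expected decrease of $F$. The journal version \cite{Journal} works with a Lyapunov function instead, and covers a weaker sampling condition that we do not consider. Lyapunov functions are also used for smooth unconstrained problems in \cite{SHY}. All these proofs show that the steps are small and, separately, that small steps imply near-stationarity. The result closest in form to ours is \cite[Theorem~3]{Wu}, which is derived from a general theorem on delayed sequences (see also \cite{FJ}). It concerns proximal gradient steps with uniform sampling, and does not cover general surrogates or nonconvex constraints. Stepsizes inversely proportional to the maximal delay already appear in \cite{SHY,Wu}.

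Here we never show that the steps are small. We compare the solution of the delayed subproblem with a shortened copy of the step that defines the stationarity measure. This puts the measure, taken at the current iterate, directly into the descent inequality. The other two terms of that inequality have a nonpositive sum along every sample path, and are discarded. The ingredients have precedents. Comparing an inexact proximal step with the exact one is a device from the analysis of variance-reduced methods \cite{Reddi,LiLi}, and its smooth counterpart is the polarization identity used in \cite{Lian}. Shortened steps serve as test points for synchronous variable metric methods in \cite{LeeWright}. Absorbing delay errors by summation goes back to \cite[Section~7.5]{BT} and \cite{Tseng}. Our contribution is the form of the comparison, inequality \eqref{key} below, which holds for arbitrary surrogates and does the work of the three parts above.

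Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:compl} states our bound and deduces the theorem of \cite{PartII} from it. Section~\ref{sec:example} examines the constants on an example, and Section~\ref{sec:concl} concludes. The self-contained proof of the bound forms the Appendix.

\section{Algorithm}\label{sec:alg}

At iteration $k$ some core updates a block $i^k$. In place of the current point $x^k$ it knows only
\[
\tilde x^k\triangleq\big(x_1^{k-d_1^k},\dots,x_N^{k-d_N^k}\big),
\]
where $d^k=(d^k_1,\dots,d^k_N)$ is a vector of nonnegative integer delays and $x^l\triangleq x^0$ for $l<0$. The core moves towards the best response $\hat x_{i^k}(\tilde x^k)$, defined for $y\in\K$ by
\begin{equation}\label{best}
\hat x_i(y)\triangleq\argmin_{x_i\in\K_i(y_i)}\ \tilde F_i(x_i;y),
\qquad \tilde F_i(x_i;y)\triangleq\tilde f_i(x_i;y)+g_i(x_i),
\end{equation}
with $\K_i(y_i)\triangleq\{x_i\in\X_i:\ \tilde c_j(x_i;y_i)\le0,\ j\in J_i\}$. The functions $\tilde f_i$ and $\tilde c_j$ are convex models of $f$ and $c_j$. As usual, $h$ is called $\mu$-strongly convex if $h-\frac\mu2\|\cdot\|^2$ is convex.

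\medskip\noindent\textbf{Assumption B (On the models of $f$).} For all $i$ and $y\in\K$, the function $\tilde f_i(\cdot;y)$ is continuously differentiable, and:
\begin{description}
\item[(B1)] $\tilde f_i(\cdot;y)$ is $\cf$-strongly convex on $\X_i$, with $\cf>0$;
\item[(B2)] $\nabla\tilde f_i(y_i;y)=\nabla_i f(y)$;
\item[(B4)] $\nabla\tilde f_i(\cdot;y)$ is $L_E$-Lipschitz on $\X_i$.
\end{description}

\noindent\textbf{Assumption C (On the models of the constraints).} For all $i$, $j\in J_i$ and $y_i\in\K_i$, the function $\tilde c_j(\cdot;y_i)$ is a continuous convex majorant of $c_j$ on $\X_i$ that agrees with $c_j$ at $y_i$.

\medskip
Consequently $\K_i(y_i)$ is closed and convex, and
\begin{equation}\label{inner}
y_i\in\K_i(y_i)\subseteq\K_i .
\end{equation}
In particular, \eqref{best} has exactly one solution.

The pairs $\omega^k\triangleq(i^k,d^k)$ form a stochastic process. Its history $\omega^{0:k-1}\triangleq(\omega^0,\dots,\omega^{k-1})$ determines $x^k$. No independence is assumed.

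\medskip\noindent\textbf{Assumption D (On indices and delays).} For all $k$:
\begin{description}
\item[(D1)] Every delay $d_i^k$ is at most a fixed integer $\delta\ge0$;
\item[(D2)] $\mathbb{P}(i^k=i\mid\omega^{0:k-1})\ge p_{\min}>0$ for every $i$ and every history of positive probability;
\item[(D4)] The block being updated is read without delay: $\tilde x^k_{i^k}=x^k_{i^k}$.
\end{description}
In \cite{PartII}, D4 is ensured by assigning each block to a single core. The method is summarized below. Its starting point is feasible, since the models are defined only at points of $\K$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1 (AsyFLEXA).} Choose $x^0\in\K$ and $\gamma>0$. For $k=0,1,2,\dots$:

\smallskip
(S.1) The pair $(i^k,d^k)$ is realized.

(S.2) Compute the direction $u^k\triangleq\hat x_{i^k}(\tilde x^k)-x^k_{i^k}$.

(S.3) Set $x^{k+1}_{i^k}=x^k_{i^k}+\gamma u^k$ and leave the other blocks unchanged.
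\end{minipage}}
\end{center}

\section{Complexity}\label{sec:compl}

The stationarity measure $M_F(x)$ of \cite{PartII} is the vector with blocks
\begin{equation}\label{measure}
[M_F(x)]_i\triangleq x_i-\argmin_{y_i\in\K_i(x_i)}
\Big\{\nabla_i f(x)^{T}(y_i-x_i)+g_i(y_i)+\tfrac12\|y_i-x_i\|^2\Big\}.
\end{equation}
For $\epsilon>0$, let $K_\epsilon$ be the least $k$ with $\E\|M_F(x^k)\|^2\le\epsilon$. Let $F^*\triangleq\min_{\K}F$.

\begin{theorem}\label{main}
Let Assumptions A--D hold, and run Algorithm 1 with
\begin{equation}\label{step}
0<\gamma\le\min\Big\{1,\ \frac{\cf}{(1+\delta)L_f}\Big\}.
\end{equation}
Then, for every $\epsilon>0$,
\begin{equation}\label{bound}
\epsilon K_\epsilon\;\le\;\sum_{k=0}^\infty\E\|M_F(x^k)\|^2\;\le\;
\frac{2\max\{1,L_E\}}{p_{\min}\,\gamma}\,\big(F(x^0)-F^*\big).
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Section~\ref{sec:proof}.
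\end{proof}

\begin{remark}
Since the series in \eqref{bound} converges, $M_F(x^k)\to0$ almost surely.
\end{remark}

\begin{remark}
The delays affect the admissible stepsizes but do not otherwise enter \eqref{bound}. With no delays, uniform sampling and $\gamma=\min\{1,\cf/L_f\}$, we get $K_\epsilon=O(N/\epsilon)$, where \cite[Corollary~1]{PartII} gives $O(N^3/\epsilon)$.
\end{remark}

We now derive \cite[Theorem~1]{PartII}. Its hypotheses include our Assumptions A--D, further regularity of $g_i$, $c_j$ and $\tilde c_j$, and three conditions that introduce additional constants:
\begin{description}
\item[(B3)] $\nabla\tilde f_i(x_i;\cdot)$ is $L_B$-Lipschitz on $\K$;
\item[(D3)] Along almost every sample path, the pairs $(i,d)$ of positive conditional probability form a set that does not depend on $k$, and each has conditional probability at least $\Delta>0$;
\item[(E)] The maps $\hat x_i$ are $L_{\hat x}$-Lipschitz.
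\end{description}
Given $\rho>1$, put $\psi\triangleq\sum_{t=1}^\delta\rho^{t/2}$ and $\psi'\triangleq\sum_{t=1}^\delta\rho^{t}$. The theorem asserts that if
\begin{equation}\label{oldstep}
0<\gamma\le\min\left\{\frac{1-\rho^{-1}}{2(1+L_{\hat x}N(3+2\psi))},\
\frac{\cf}{L_f+\frac{\delta\psi'L_f}{2\Delta}}\right\},
\end{equation}
then
\begin{equation}\label{oldbound}
K_\epsilon\le\frac{4\big(1+(1+L_B+L_E)\,a\big)}{2\Delta(\cf-\gamma L_f)-\gamma\delta\psi'L_f}
\cdot\frac{F(x^0)-F^*}{\epsilon\,p_{\min}\,\gamma}
\end{equation}
for a certain constant $a$. The bound is read as $+\infty$ if its denominator vanishes.

The value of $a$ is misprinted in \cite{PartII}. The proof there bounds $p_{\min}\|M_F(x^k)\|^2$ by two multiples of the same quantity, with coefficients
\[
2\big(1+(1+L_B+L_E)(1+L_E)\big)\qquad\text{and}\qquad 2(1+L_B+L_E)\,L_B\delta\psi'\gamma^2 .
\]
Adding them leads to the first of the following values, whereas the paper prints the second:
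\[
a_{\rm corrected}\triangleq1+L_E+L_B\delta\psi'\gamma^2,\qquad
a_{\rm printed}\triangleq1+L_EL_B\delta\psi'\gamma^2 .
\]
Section~\ref{sec:example} shows that \eqref{oldbound} with $a_{\rm printed}$ can fail when $\Delta\cf=5$.

\begin{corollary}[Theorem 1 of \cite{PartII}]\label{cor}
Under the hypotheses of \cite[Theorem~1]{PartII}, including \eqref{oldstep}, the bound \eqref{oldbound} holds for every $a\ge\Delta\cf$. In particular, it always holds with $a_{\rm corrected}$, and it holds with $a_{\rm printed}$ whenever $\Delta\cf\le1$.
\end{corollary}
\begin{proof}
By \eqref{oldstep}, $\gamma\le\min\{1,\cf/L_f\}$. If $N=1$, then $\tilde x^k=x^k$ by D4, so Theorem~\ref{main} applies with $\delta=0$. If $N\ge2$, then D2 and D3 force $\Delta\le\frac12$. Hence $\delta\psi'/(2\Delta)\ge\delta$, and \eqref{oldstep} implies \eqref{step}. In both cases \eqref{bound} holds.

The denominator of the first fraction in \eqref{oldbound} lies in $[0,2\Delta\cf]$. For $a\ge\Delta\cf$ this fraction is therefore at least $2(1+L_E)$, and \eqref{bound} implies \eqref{oldbound}. Finally, $a_{\rm printed}\ge1$ and $a_{\rm corrected}\ge L_E\ge\cf\ge\Delta\cf$. Here $L_E\ge\cf$ follows from B1 and B4, unless $\X$ is a single point, in which case $K_\epsilon=0$.
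\end{proof}

\section{A Worst-Case Example}\label{sec:example}

This section is not needed for Theorem~\ref{main} or Corollary~\ref{cor}. It shows that neither leaves much room for improvement. Fix $N\ge1$, $L\ge1$ and $R>1$. Take $g_i=0$, no constraints $c_j$, and
\[
\X_i=[0,R],\qquad f(x)=\sum_{i=1}^N x_i,\qquad
\tilde f_i(x_i;y)=x_i+\frac L2(x_i-y_i)^2,\qquad x^0=(R,\dots,R).
\]
Let the indices $i^k$ be independent and uniform, and let all delays be zero. Then
\[
\hat x_i(y)=\max\{y_i-1/L,\,0\},\qquad [M_F(x)]_i=\min\{x_i,1\},\qquad F(x^0)-F^*=NR .
\]
All assumptions of \cite{PartII} hold, with $\cf=L_E=L_B=L$, $L_{\hat x}=1$, $p_{\min}=\Delta=1/N$, any $L_f>0$ and any $\delta$.

\begin{proposition}\label{lower}
Let $\gamma\in(0,1]$, $\eta\in(0,1)$ and $\epsilon=\eta N$. For all sufficiently large $R$,
\[
K_\epsilon>\eta^2L\cdot\frac{F(x^0)-F^*}{\epsilon\,p_{\min}\,\gamma}.
\]
\end{proposition}
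\begin{proof}
The right-hand side equals $\eta NRL/\gamma$; let $K$ be its integer part. The number of updates of block $i$ in the first $K$ iterations is binomial, with mean and variance at most $\eta RL/\gamma$. By Chebyshev's inequality, for large $R$ it is at most $(R-1)L/\gamma$ with probability greater than $\eta$. An update lowers $x_i$ by at most $\gamma/L$, so on this event $[M_F(x^k)]_i=1$ for all $k\le K$. Thus $\E\|M_F(x^k)\|^2>\eta N$ for all $k\le K$, that is, $K_\epsilon\ge K+1$.
\end{proof}

Letting $\eta\to1$ shows that the number $2$ in \eqref{bound} cannot be replaced by any number below $1$.

Now take $L=5N$, so that $\Delta\cf=5$, and fix any $\delta$ and $\rho$. As $\gamma\to0$, the first fraction in \eqref{oldbound} with $a=a_{\rm printed}$ tends to $4N(1+1/L)=4N+\frac45$, which is less than $L$. Choose $\gamma$ small and $\eta$ close to $1$, so that \eqref{oldstep} holds and this fraction is less than $\eta^2L$. For large $R$, Proposition~\ref{lower} then contradicts the printed bound.

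\section{Conclusions}\label{sec:concl}

The complexity theorem for AsyFLEXA follows from one comparison inside each subproblem and one summation along the sample path. Probability enters only in the last step, through $p_{\min}$. Assumptions B3, D3 and E of \cite{PartII} are unnecessary, and so are the constraint qualifications used there to verify E.

\section{Appendix}

\subsection{Preliminaries}

We use two textbook facts about a function $h$ on a convex set, and the feasibility of the iterates.

\medskip\noindent\textbf{1. Linearization error.}
For differentiable $h$, the difference $h(q)-h(p)-\nabla h(p)^T(q-p)$ is at most $\frac L2\|q-p\|^2$ if $\nabla h$ is $L$-Lipschitz. It is at least $\frac\mu2\|q-p\|^2$ if $h$ is $\mu$-strongly convex.

\medskip\noindent\textbf{2. Quadratic growth.}
If $h$ is $\mu$-strongly convex and $p$ minimizes it over the set, then every $q$ in the set satisfies
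\begin{equation}\label{growth}
h(p)\le h(q)-\tfrac\mu2\|q-p\|^2 .
\end{equation}

\noindent\textbf{3. Feasibility.}
Let $\gamma\le1$. If $x^0,\dots,x^k\in\K$, then $\tilde x^k\in\K$, because $\K$ is a product. By D4 and \eqref{inner}, the new block $x^{k+1}_{i^k}$ is a convex combination of two points of the convex set $\K_{i^k}(x^k_{i^k})\subseteq\K_{i^k}$. So all iterates are well defined and lie in $\K$.

\subsection{Proof of Theorem \ref{main}}\label{sec:proof}

Put $\Lambda\triangleq\max\{1,L_E\}$ and fix a sample path. Besides the direction $u^k$ of Algorithm 1, consider
\[
v^k\triangleq-[M_F(x^k)]_{i^k},\qquad e^k\triangleq\nabla_{i^k}f(\tilde x^k)-\nabla_{i^k}f(x^k).
\]

\noindent\textbf{One iteration.}
Fix $k$ and write $i,u,v,e$ for $i^k,u^k,v^k,e^k$. On the convex set $S\triangleq\K_i(x_i^k)-x_i^k$, which contains $0$, define
\[
\phi(w)\triangleq\nabla_if(x^k)^Tw+g_i(x^k_i+w)-g_i(x^k_i).
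\]
This function is convex and vanishes at $0$, so $\phi(tw)\le t\phi(w)$ for $t\in[0,1]$.

By \eqref{measure}, $v$ minimizes $\phi+\frac12\|\cdot\|^2$ over $S$, and \eqref{growth} with $q=0$ gives $\phi(v)\le-\|v\|^2$. The test point $z\triangleq v/\Lambda\in S$ therefore satisfies
\begin{equation}\label{test}
\phi(z)+\frac\Lambda2\|z\|^2\le-\frac{\|v\|^2}{2\Lambda}.
\end{equation}
By \eqref{best}, B2 and D4, $u$ minimizes over $S$ the $\cf$-strongly convex function
\[
\tilde F_i(x_i^k+w;\tilde x^k)-\tilde F_i(x_i^k;\tilde x^k)=\phi(w)+e^Tw+r(w),
\]
where $r$ is the linearization error of $\tilde f_i(\cdot;\tilde x^k)$ at $x_i^k$. By B1 and B4, $\frac{\cf}2\|w\|^2\le r(w)\le\frac\Lambda2\|w\|^2$. Applying \eqref{growth} with $p=u$ and $q=z$, we obtain
\begin{equation}\label{key}
\begin{aligned}
\phi(u)+\frac{\cf}2\|u\|^2
&\le\Big[\phi(z)+\frac\Lambda2\|z\|^2\Big]+\Big[e^T(z-u)-\frac{\cf}2\|z-u\|^2\Big]\\
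&\le-\frac{\|v\|^2}{2\Lambda}+\frac{\|e\|^2}{2\cf},
\end{aligned}
\end{equation}
where the first bracket is bounded by \eqref{test} and the second by completing the square. By A3 and $\gamma\le1$,
\[
F(x^{k+1})-F(x^k)\le\phi(\gamma u)+\frac{\gamma^2L_f}2\|u\|^2\le\gamma\phi(u)+\frac{\gamma^2L_f}2\|u\|^2 .
\]
Inserting \eqref{key} and multiplying by $2/\gamma$ gives
\begin{equation}\label{descent}
\frac{\|v^k\|^2}{\Lambda}\le\frac2\gamma\big(F(x^k)-F(x^{k+1})\big)
+\frac{\|e^k\|^2}{\cf}-(\cf-\gamma L_f)\|u^k\|^2 .
\end{equation}

\noindent\textbf{Summation.}
Each iteration changes one block, so by D1 the vector $x^k-\tilde x^k$ is the sum of some of the increments $x^{l+1}-x^l$ with $k-\delta\le l<k$. Set $u^l=0$ for $l<0$. Then A3 and the Cauchy--Schwarz inequality give
\[
\|e^k\|^2\le\gamma^2L_f^2\,\delta\sum_{l=k-\delta}^{k-1}\|u^l\|^2 .
\]
Each $l$ occurs in at most $\delta$ of these sums, and \eqref{step} gives $\gamma\delta L_f\le\cf-\gamma L_f\le\cf$. Hence, for every $K$,
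\[
\sum_{k<K}\|e^k\|^2\le(\gamma\delta L_f)^2\sum_{k<K}\|u^k\|^2\le\cf(\cf-\gamma L_f)\sum_{k<K}\|u^k\|^2 .
\]
So when \eqref{descent} is summed over $k<K$, its last two terms have a nonpositive total. The values of $F$ telescope and $F(x^K)\ge F^*$. Letting $K\to\infty$,
\begin{equation}\label{path}
\sum_{k=0}^\infty\|v^k\|^2\le\frac{2\Lambda}\gamma\big(F(x^0)-F^*\big).
\end{equation}

\noindent\textbf{Expectation.}
Since $\omega^{0:k-1}$ determines $x^k$, D2 gives
\[
\E\big(\|v^k\|^2\mid\omega^{0:k-1}\big)
=\sum_{i=1}^N\mathbb{P}(i^k=i\mid\omega^{0:k-1})\,\big\|[M_F(x^k)]_i\big\|^2
\ge p_{\min}\|M_F(x^k)\|^2 .
\]
Taking expectations in \eqref{path} now yields the second inequality in \eqref{bound}. The first holds because $\E\|M_F(x^k)\|^2>\epsilon$ for every $k<K_\epsilon$. \qed

\end{document}
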